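\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gs}{\gamma_{\mathrm{sdp}}}
\newcommand{\gn}{\gamma_{\mathrm{norm}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rel}{rel}

\title{Converse Dissipativity Theorems for Deep Neural Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
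Drgo\v na, Tuor, Vasisht and Vrabie showed that a discrete-time deep neural dynamical system is dissipative when its local linear operators have spectral norm below one. Later semidefinite tests are less conservative, but they too are only sufficient. We give a necessary and sufficient condition for dissipativity uniformly in the biases, and prove that the tractable tests match it up to factors independent of width and state dimension. For $L$ hidden layers, the standard semidefinite test overestimates the optimal dissipation rate by a factor of at most $(K_G+\kappa)^L$. Here $K_G<1.783$ is Grothendieck's constant, and $\kappa\in[0,1)$ depends only on the activation, with $\kappa=1/2$ for ReLU and tanh. For the optimally rescaled product of layer norms, the worst-case factor is exactly $(K_G/(1-\kappa))^L$. For every such activation the semidefinite test can lose a factor arbitrarily close to $K_G^L$, and achieving a smaller factor is Unique-Games-hard. The method also yields a width-independent approximation guarantee for LipSDP at every depth.
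\end{abstract}

\section{Introduction}

A neural model of a physical process is much easier to use for control if it comes with a bound on the energy it can accumulate. Dissipativity theory expresses such bounds through a storage function and a supply rate~\cite{Byrnes}. Drgo\v na et al.~\cite{Drgona} write a deep network as a pointwise affine map $f_\theta(x)=A^\star(x)x+b^\star(x)$. Their main theorem says that $x_{t+1}=f_\theta(x_t)$ is dissipative with supply rate $\|b^\star(x)\|_2$ wherever $\|A^\star(x)\|_2<1$. Their design rule enforces this for all biases by bounding the spectral norm of every layer.

These conditions can fail by an arbitrarily large factor on dissipative systems. One can do better with weighted norms found by semidefinite programming (SDP), and better still with general storage functions. This paper determines how much is lost by stopping at the tractable tests. We report the following results for networks with $L$ hidden layers:
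\begin{itemize}
\item An extension of the main theorem of~\cite{Drgona}, with the same supply rate, whose bias-independent form is necessary and sufficient. It identifies the optimal dissipation rate $\rho$ (Theorem~\ref{thm:exact}).
\item The main result, a converse theorem: the SDP test certifies a rate of at most $(K_G+\kappa)^L\rho$, and rescaled layer norms certify a rate of at most $(K_G/(1-\kappa))^L\rho$, at every width and state dimension (Theorem~\ref{thm:main}).
\item Networks showing that the second constant is always optimal, and that the first is optimal for $\kappa=0$ and can never be lowered below $K_G^L$ (Theorem~\ref{thm:sharp}). They also give hardness of approximation (Corollary~\ref{cor:hard}).
\item A converse to the design rule of~\cite{Drgona}, and approximation bounds for LipSDP at arbitrary depth (Corollaries~\ref{cor:design} and~\ref{cor:lip}).
\end{itemize}

\section{Related Work}

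Neural dynamics have long been analyzed through linear difference inclusions~\cite{Tanaka} and diagonally scaled layer norms~\cite{Suykens}. The prevailing approach today combines a quadratic storage function with one sector multiplier per neuron. It underlies the Lipschitz bound LipSDP~\cite{Fazlyab}, closed-loop stability tests~\cite{Yin,WangSeiler}, dissipative architectures~\cite{Luong}, and the contraction conditions of~\cite{Gokhale}. The authors of~\cite{Kuang} observe experimentally that diagonal rescaling accounts for much of the accuracy of SDP bounds. They also show that bounds which ignore the biases can be arbitrarily loose for a particular choice of biases. The natural benchmark for such tests is therefore the best conclusion valid for all biases, and this is the one we use.

Several results quantify conservatism. The closest to ours is by Wang, Prakriya and Jha~\cite{WPJ}. For one hidden layer and scalar output, they use Grothendieck-type inequalities to show that SDP approximates the largest gradient norm over all activation patterns within $\sqrt{\pi/2}$ for Euclidean inputs, and within $K_G$ for $\ell_\infty$ inputs. Their guarantees do not cover deeper networks or feedback. For general families of $n\times n$ matrices, quadratic Lyapunov functions approximate the joint spectral radius~\cite{Rota} within $\sqrt n$, and no better~\cite{Ando,BNT}. The matrix cube theorem~\cite{BenTal} has a dimension-free constant, but it compares multipliers with the best \emph{quadratic} Lyapunov function, for uncertainty that enters affinely. For time-invariant complex uncertainty, the gap to the diagonal scaling bound is unbounded~\cite{Treil}. Friedland~\cite{Friedland} characterizes the least norm of a matrix induced by an absolute vector norm, which is our $\rho$ for one layer with sector $[-1,1]$. We know of no earlier width-independent comparison of the SDP test for deep neural dynamics with arbitrary storage functions.

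Our tools come from Banach space theory; see~\cite{Pisier} for a survey. The functional $N_V$ below is a $1$-summing norm in Pietsch's domination form~\cite{Pietsch}. Lemma~\ref{lem:signs} is the classical fact that operators from $\ell_1$ to Hilbert space are $1$-summing~\cite{LP}. For symmetric sectors, our upper bound is a finite-dimensional version of Krivine's inequality for Banach lattices~\cite{Krivine74} combined with a change of density in the manner of Johnson and Jones~\cite{JJ}. What we add is the connection to storage functions, a layer estimate for asymmetric sectors such as that of ReLU, where the relevant norms are not lattice norms, and the extremal networks.

\section{Methods}

We first identify the optimal dissipation rate. We then show that a failure of the SDP test produces a growing matrix-valued trajectory, and that any storage norm limits the growth of such trajectories. Standard facts are collected in the Appendix.

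\subsection{Deep Neural Networks as Families of Linear Operators}

Consider a network with $L\ge1$ hidden layers and weights $W_l\in\R^{n_{l+1}\times n_l}$:
\begin{equation}\label{eq:dnn}
h_0=x,\qquad z_l=W_{l-1}h_{l-1}+b_{l-1},\quad h_l=\sigma(z_l)\quad(1\le l\le L),\qquad f_\theta(x)=W_Lh_L+b_L .
\end{equation}
Except in Corollary~\ref{cor:lip}, we take $n_0=n_{L+1}=n$. The activation acts elementwise. Put $q(z)=(\sigma(z)-\sigma(0))/z$ for $z\ne0$, and assume that
\[
-\infty<\alpha:=\inf_{z\neq0} q(z)<\beta:=\sup_{z\ne0} q(z)<\infty .
\]
Fix any value $q(0)\in[\alpha,\beta]$. We call $[\alpha,\beta]$ the sector of $\sigma$ and write
\begin{equation}
c=\frac{\alpha+\beta}{2},\qquad r=\frac{\beta-\alpha}{2},\qquad \mu=|c|+r=\max(|\alpha|,|\beta|),\qquad \kappa=\frac{|c|}{\mu}.
\end{equation}
ReLU, tanh, GELU, softplus and the logistic sigmoid have $\alpha=0$, hence $\kappa=1/2$. The sector $[-1,1]$, which is the hypothesis on activations in the design rule of~\cite{Drgona}, has $\kappa=0$.

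With $\Lambda_l=\diag(q(z_l))$, the pointwise affine form of~\cite{Drgona} is
\begin{equation}\label{eq:pwa}
A^\star(x)=W_L\Lambda_LW_{L-1}\cdots\Lambda_1W_0,\qquad b^\star(x)=f_\theta(x)-A^\star(x)x .
\end{equation}
Let $\cD$ denote the diagonal matrices, of the appropriate size, with diagonal entries in $[\alpha,\beta]$. Every $A^\star(x)$ belongs to the compact family
\begin{equation}
\cA=\{W_LD_LW_{L-1}\cdots D_1W_0:\ D_1,\dots,D_L\in\cD\}.
\end{equation}
We write $\rho$ for the joint spectral radius of $\cA$.

\subsection{Exact Conditions for Dissipative Deep Neural Dynamics}

We study $x_{t+1}=f_\theta(x_t)$ through the inequality
\begin{equation}\label{eq:diss}
V(f_\theta(x))\le\gamma V(x)+\|b^\star(x)\|_2 .
\end{equation}
For $\gamma=1$ this is the dissipation inequality of~\cite{Drgona}.

\begin{definition}\textit{Dissipative weights.}
The weights $W_0,\dots,W_L$ are \emph{dissipative} if some continuous, radially unbounded $V:\R^n\to[0,\infty)$ with $V(0)=0$ satisfies~\eqref{eq:diss} with $\gamma=1$ for all states and all biases.
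\end{definition}

\begin{theorem}[Exact dissipativity conditions]\label{thm:exact}\leavevmode
\begin{enumerate}
\item[(a)] Fix the weights, the biases, a region $\mathcal X\subseteq\R^n$ and $\gamma>0$. If $\{A^\star(x)/\gamma:x\in\mathcal X\}$ is product bounded, then some norm $V$ satisfies~\eqref{eq:diss} on $\mathcal X$.
\item[(b)] The weights are dissipative if and only if $\cA$ is product bounded. In particular, $\rho<1$ is sufficient and $\rho\le1$ is necessary.
\item[(c)] The number $\rho$ is the infimum of the $\gamma>0$ for which some norm satisfies~\eqref{eq:diss} for all states and biases.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), Lemma~\ref{lem:jsr} gives a norm $V\le\|\cdot\|_2$ in which every $A^\star(x)$, $x\in\mathcal X$, has operator norm at most $\gamma$. Hence
\[
V(f_\theta(x))\le V(A^\star(x)x)+V(b^\star(x))\le\gamma V(x)+\|b^\star(x)\|_2 .
\]
The same argument applied to $\cA$ proves sufficiency in (b), and shows that every $\gamma>\rho$ is admissible in (c).

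Conversely, let a continuous $V$ satisfy~\eqref{eq:diss} for all states and biases, and fix $x$. By choosing $b_0,\dots,b_{L-1}$ in turn, we can give $z_1,\dots,z_L$ any prescribed values. The last bias $b_L$ does not affect $A^\star(x)$, so we can choose it to make $b^\star(x)=0$. Then $V(A^\star(x)x)\le\gamma V(x)$. Letting each $q(z_{l,j})$ tend to $\alpha$ or $\beta$ gives
\begin{equation}\label{eq:vertex}
V(Ax)\le\gamma V(x)\qquad(x\in\R^n,\ A\in\cA_0),
\end{equation}
where $\cA_0\subseteq\cA$ is obtained by restricting the diagonal entries to $\{\alpha,\beta\}$. The matrices of $\cA$ are affine in each diagonal entry, so $\cA$ lies in the convex hull of $\cA_0$.

If $V$ is a norm, \eqref{eq:vertex} therefore extends to $\cA$ and gives $\rho\le\gamma$. If $V$ is radially unbounded and $\gamma=1$, all products from $\cA_0$ map the unit ball into one bounded sublevel set of $V$. Products from $\cA$ are convex combinations of these, so $\cA$ is product bounded.
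\end{proof}

\begin{remark}
If $\|A^\star(x)\|_2\le1$ on $\mathcal X$ and $\gamma=1$, the norm in (a) is Euclidean, and we recover Theorem~1 of~\cite{Drgona}. Theorem~\ref{thm:exact} is an elementary application of the Rota--Strang norm. Its role is to supply the benchmark for what follows.
\end{remark}

\subsection{Converse Theorem for Tractable Dissipativity Tests}

\begin{definition}\textit{Semidefinite test} (cf.~\cite{Fazlyab,Yin,Gokhale}).
For free vectors $h_l\in\R^{n_l}$, $0\le l\le L$, put $v_l=W_{l-1}h_{l-1}$ and
\begin{equation}\label{eq:lmi}
Q(h_0,\dots,h_L)=\|W_Lh_L\|_P^2-\gamma^2\|h_0\|_P^2+\sum_{l=1}^L\sum_{j=1}^{n_l}\tau_{l,j}\big(r^2v_{l,j}^2-(h_{l,j}-cv_{l,j})^2\big),
\end{equation}
where $\|x\|_P^2=x^\top Px$. Call $\gamma>0$ \emph{feasible} if $Q$ is negative semidefinite for some $P\succ0$ and $\tau_{l,j}>0$. Let $\gs$ be the infimum of the feasible $\gamma$.
\end{definition}

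The bracket in~\eqref{eq:lmi} is the usual sector form $(h_{l,j}-\alpha v_{l,j})(\beta v_{l,j}-h_{l,j})$. For fixed $\gamma$, feasibility is a linear matrix inequality of order $n_0+\dots+n_L$.

\begin{definition}\textit{Rescaled layer-norm test} (cf.~\cite{Suykens,Kuang}). Let
\begin{equation}
\gn=\mu^L\inf\prod_{l=0}^L\|T_{l+1}W_lT_l^{-1}\|_2 ,
\end{equation}
where $T_0=T_{L+1}$ ranges over invertible matrices and $T_1,\dots,T_L$ over positive diagonal matrices.
\end{definition}

The numbers $\rho,\gs,\gn$ depend only on the weights and the sector. We write, for example, $\gs[-\mu,\mu]$ when the sector is changed and the weights are kept. Row $j$ of a matrix $H$ is denoted by $H^j$.

\begin{definition}\textit{Matrix trajectories.}
A pair $(Z,H)$ of matrices of equal size is \emph{admissible} if
\[
\|H^j-cZ^j\|_2\le r\|Z^j\|_2\quad\text{for all }j .
\]
A \emph{matrix trajectory} is a sequence $H_l\in\R^{n_l\times d}$, $0\le l\le L$, for some $d$, such that $H_0\ne0$ and each pair $(Z_l,H_l)$ with $Z_l=W_{l-1}H_{l-1}$ is admissible. Its output is $Y=W_LH_L$. It \emph{has gain} $\gamma$ if $YY^\top\succeq\gamma^2H_0H_0^\top$.
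\end{definition}

\begin{lemma}\label{lem:dual}
Let $\gamma>0$.
\begin{enumerate}
\item[(a)] If $\gamma$ is not feasible, some matrix trajectory has gain $\gamma$.
\item[(b)] If some matrix trajectory has gain $\gamma$, then $\gs\ge\gamma$.
\item[(c)] We have $\gs\le\gs[-\mu,\mu]=\gn$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stack arbitrary matrices $H_0,\dots,H_L$ with $d$ columns into one matrix $H$. Identifying $Q$ with its symmetric matrix and summing~\eqref{eq:lmi} over the columns of $H$, we get
\begin{equation}\label{eq:trace}
\tr(QHH^\top)=\tr\big(P(YY^\top-\gamma^2H_0H_0^\top)\big)+\sum_{l,j}\tau_{l,j}\big(r^2\|Z_l^j\|_2^2-\|H_l^j-cZ_l^j\|_2^2\big).
\end{equation}

(a) As $P\succ0$ and $\tau>0$ vary, the matrices $Q$ form a convex cone disjoint from the open cone of negative definite matrices. Separation gives a nonzero $X\succeq0$ with $\tr(QX)\ge0$ for all these $Q$. Write $X=HH^\top$. By continuity, \eqref{eq:trace} is nonnegative for all $P\succeq0$ and $\tau\ge0$. Taking $P=0$ gives admissibility, and taking $\tau=0$ gives the gain inequality. If $H_0$ were zero, admissibility would force $H_1=\dots=H_L=0$, contrary to $X\ne0$.

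(b) If $\gamma'$ is feasible, then~\eqref{eq:trace} at $\gamma'$ gives $0\ge(\gamma^2-\gamma'^2)\tr(PH_0H_0^\top)$. Hence $\gamma'\ge\gamma$.

(c) Admissibility for $[-\mu,\mu]$ reads $\|H^j\|_2\le\mu\|Z^j\|_2$, and follows from admissibility for $[\alpha,\beta]$. So (a) and (b) give $\gs\le\gs[-\mu,\mu]$. Along a matrix trajectory for $[-\mu,\mu]$ with gain $\gamma$, we have $\|T_lH_l\|_F\le\mu\|T_lW_{l-1}H_{l-1}\|_F$ for diagonal $T_l$. Thus
\[
\gamma\|T_0H_0\|_F\le\|T_0Y\|_F\le\mu^L\Big(\prod_{l=0}^L\|T_{l+1}W_lT_l^{-1}\|_2\Big)\|T_0H_0\|_F ,
\]
and (a) yields $\gs[-\mu,\mu]\le\gn$.

For the reverse inequality, let $\gamma$ be feasible for $[-\mu,\mu]$. Put $T_0=T_{L+1}=P^{1/2}$ and $T_l=\diag(\tau_l)^{1/2}$. Then
\[
Q=\|T_{L+1}W_Lh_L\|_2^2-\gamma^2\|T_0h_0\|_2^2+\sum_{l=1}^L\big(\mu^2\|T_lW_{l-1}h_{l-1}\|_2^2-\|T_lh_l\|_2^2\big).
\]
Taking only one $h_l$ nonzero bounds $\|T_{l+1}W_lT_l^{-1}\|_2$ by $\gamma/\mu$ for $l=0$, by $1/\mu$ for $0<l<L$, and by $1$ for $l=L$. So $\gn\le\gamma$.
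\end{proof}

The proof of (b) needs only $\tau\ge0$, so allowing zero multipliers does not change $\gs$.

We next extend storage functions from vectors to matrices. An integrable random vector $x\in\R^k$ \emph{dominates} $H\in\R^{k\times d}$ if
\begin{equation}\label{eq:dom}
\|H^\top a\|_2\le\E|\langle a,x\rangle|\qquad\text{for all }a\in\R^k .
\end{equation}
For a seminorm $V$ on $\R^k$, let
\[
N_V(H)=\inf\{\E V(x):\ x\text{ dominates }H\}.
\]

\begin{lemma}\label{lem:lift}\leavevmode
\begin{enumerate}
\item[(a)] If $\gamma>0$ and $YY^\top\succeq\gamma^2HH^\top$, then $N_V(Y)\ge\gamma N_V(H)$.
\item[(b)] If $V(Wx)\le CV'(x)$ for all $x$, then $N_V(WH)\le CN_{V'}(H)$.
\item[(c)] We have $\|H\|_F\le N_{\|\cdot\|_2}(H)\le\sqrt{\pi/2}\,\|H\|_F$. Hence $N_V(H)$ is always finite, and it is positive if $V$ is a norm and $H\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), if $x$ dominates $Y$ then $x/\gamma$ dominates $H$. In (b), if $x$ dominates $H$ then $Wx$ dominates $WH$.

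In (c), taking $a=e_j$ in~\eqref{eq:dom} gives $\|H^j\|_2\le\E|x_j|$. By Jensen's inequality, $\|H\|_F\le\|(\E|x_j|)_j\|_2\le\E\|x\|_2$. If $g\in\R^d$ is standard Gaussian, then $\sqrt{\pi/2}\,Hg$ dominates $H$, and $\E\|Hg\|_2\le\|H\|_F$. The last claim follows by comparing $V$ with $\|\cdot\|_2$.
\end{proof}

The key estimate is that a layer of activations costs only a constant factor. For a seminorm $V$, define the seminorm $V^\sharp(z)=\max_{D\in\cD}V(Dz)$.

\begin{lemma}[Layer estimate]\label{lem:layer}
If $(Z,H)$ is admissible, then $N_V(H)\le(K_G+\kappa)N_{V^\sharp}(Z)$.
\end{lemma}

\begin{proof}
We first record two pointwise bounds. One of $\pm\mu I$ lies in $\cD$, so
\begin{equation}\label{eq:center}
V(cz)\le\kappa V^\sharp(z).
\end{equation}
If $S$ is diagonal with entries in $[-1,1]$, then $cI\pm rS\in\cD$, so
\begin{equation}\label{eq:radius}
V(rSz)\le\tfrac12V\big((cI+rS)z\big)+\tfrac12V\big((cI-rS)z\big)\le V^\sharp(z).
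\end{equation}

Let $z$ dominate $Z$, and put $\Delta=\diag(\E|z_j|)$. Since $\|Z^j\|_2\le\E|z_j|$, admissibility lets us write
\[
H=cZ+r\Delta U,\qquad \|U^j\|_2\le1\ \text{ for all }j .
\]
By Lemma~\ref{lem:signs}, there is a random sign vector $s$ such that $K_Gs$ dominates $U$. Toss an independent fair coin, and set $y=2cz$ on heads and $y=2K_Gr\Delta s$ on tails. For every $a$,
\[
\E|\langle a,y\rangle|=|c|\,\E|\langle a,z\rangle|+rK_G\,\E|\langle\Delta a,s\rangle|
\ge|c|\,\|Z^\top a\|_2+r\|U^\top\Delta a\|_2\ge\|H^\top a\|_2 .
\]
Thus $y$ dominates $H$.

For a fixed sign vector $\epsilon$, put $S(z)=\diag(\epsilon_j\sgn z_j)$. Then $\Delta\epsilon=\E[S(z)z]$. Jensen's inequality and~\eqref{eq:radius} give
\[
V(r\Delta\epsilon)\le\E V(rS(z)z)\le\E V^\sharp(z).
\]
This holds for each value of $s$. Together with~\eqref{eq:center} it yields
\[
\E V(y)=\E V(cz)+K_G\,\E V(r\Delta s)\le(\kappa+K_G)\,\E V^\sharp(z).
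\]
Taking the infimum over $z$ finishes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}[Converse dissipativity theorem]\label{thm:main}
For every sector, every depth $L$, and all weights of any dimensions,
\begin{equation}\label{eq:main}
\rho\le\gs\le(K_G+\kappa)^L\rho,\qquad\qquad \rho\le\gn\le\Big(\frac{K_G}{1-\kappa}\Big)^L\rho .
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma$ be feasible. Substituting $h_l=D_lv_l$ with $D_l\in\cD$ makes every sector term in~\eqref{eq:lmi} nonnegative. So $\|Ax\|_P\le\gamma\|x\|_P$ for all $A\in\cA$, and $\rho\le\gamma$. With Lemma~\ref{lem:dual}(c), this gives $\rho\le\gs\le\gn$.

For the upper bound on $\gs$, take any $0<\gamma<\gs$ and any $\lambda>\rho$. Lemma~\ref{lem:dual}(a) gives a matrix trajectory with gain $\gamma$. Lemma~\ref{lem:jsr} gives a norm $V$ with $V(Ax)\le\lambda V(x)$ for all $A\in\cA$. Pull $V$ back through the network by defining the seminorms
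\begin{equation}\label{eq:pull}
V_L(h)=V(W_Lh),\qquad V_{l-1}(h)=V_l^\sharp(W_{l-1}h)\quad(1\le l\le L).
\end{equation}
Then $V_0(x)=\max_{A\in\cA}V(Ax)\le\lambda V(x)$. Write $K=K_G+\kappa$. Lemmas~\ref{lem:layer} and~\ref{lem:lift}(b) give
\begin{equation}\label{eq:step}
N_{V_l}(H_l)\le K\,N_{V_l^\sharp}(W_{l-1}H_{l-1})\le K\,N_{V_{l-1}}(H_{l-1}).
\end{equation}
Using Lemma~\ref{lem:lift}(a) and (b) at the two ends, we obtain
\[
\gamma N_V(H_0)\le N_V(Y)\le N_{V_L}(H_L)\le K^LN_{V_0}(H_0)\le K^L\lambda N_V(H_0).
\]
Since $0<N_V(H_0)<\infty$, we have $\gamma\le K^L\lambda$. Hence $\gs\le K^L\rho$.

Applying this bound to the symmetric sector $[-\mu,\mu]$ and using Lemma~\ref{lem:dual}(c) gives $\gn\le K_G^L\,\rho[-\mu,\mu]$. A diagonal matrix with entries in $[-\mu,\mu]$ can be written as
\[
\mu S=\frac{\mu}{2r}\big((cI+rS)-(cI-rS)\big),\qquad cI\pm rS\in\cD .
\]
Expanding in each layer, every $A\in\cA[-\mu,\mu]$ is $(\mu/2r)^L$ times a signed sum of $2^L$ matrices from $\cA$. Therefore $V(Ax)\le(\mu/r)^L\lambda V(x)$, and so $\rho[-\mu,\mu]\le(\mu/r)^L\rho$. Finally, $\mu/r=1/(1-\kappa)$.
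\end{proof}

\begin{remark}
Suppose the weights are dissipative, with a storage function of any shape. By Theorems~\ref{thm:exact} and~\ref{thm:main}, dividing each of $W_1,\dots,W_L$ by any number above $K_G+\kappa$ gives $\gs<1$. For ReLU or tanh, the number $2.283$ suffices at every width.
\end{remark}

\begin{remark}
Each neuron may have its own sector, possibly a single point. Define $\cD$, $\rho$ and $\gs$ with these sectors, so that $c$ and $r$ become diagonal matrices. The proof of the first chain in~\eqref{eq:main} is unchanged, except that~\eqref{eq:center} becomes $V(cz)\le V^\sharp(z)$, which holds because $c\in\cD$. Thus $\rho\le\gs\le(K_G+1)^L\rho$. Neurons with sector $\{1\}$ transmit signals unchanged, so this covers skip connections and linear plants in feedback with neural controllers.
\end{remark}

\subsection{Sharpness and Computational Limits}

The next construction converts a gap in Grothendieck's inequality into a loss that recurs in every layer. The quantities $\opt(M)$ and $\rel(M)$ are defined in~\eqref{eq:optrel}.

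\begin{theorem}[Worst-case conservatism]\label{thm:sharp}
Fix any sector and any depth $L$. With suprema over all weights for which $\rho>0$,
\begin{equation}
K_G^L\le\sup\frac{\gs}{\rho}\le(K_G+\kappa)^L,\qquad\qquad \sup\frac{\gn}{\rho}=\Big(\frac{K_G}{1-\kappa}\Big)^L .
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:main}. Let $M\in\R^{p\times n}$ be nonzero. Give each hidden layer $2np$ neurons, indexed by $(i,j,\pm)$ with $1\le i\le n$ and $1\le j\le p$. Define linear maps $B$ and $F$ by
\[
(Bx)_{i,j,\pm}=(Mx)_j,\qquad (Fh)_i=\sum_{j=1}^p(h_{i,j,+}-h_{i,j,-}),
\]
and take
\begin{equation}\label{eq:extremal}
W_0=B,\qquad W_1=\dots=W_{L-1}=BF,\qquad W_L=F .
\end{equation}

The family $\cA$ consists of all products of $L$ factors $FDB$ with $D\in\cD$. Such a factor acts by
\[
(FDBx)_i=\sum_j\delta_{ij}(Mx)_j ,
\]
where the differences $\delta_{ij}=D_{i,j,+}-D_{i,j,-}$ of diagonal entries range independently over $[-2r,2r]$. Hence $\|FDBx\|_\infty\le2r\opt(M)\|x\|_\infty$. If $x$ is a sign vector attaining $\opt(M)$, the choice $\delta_{ij}=2rx_i\sgn(Mx)_j$ makes $x$ an eigenvector with eigenvalue $2r\opt(M)$. Therefore
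\begin{equation}\label{eq:rhoM}
\rho=(2r\opt(M))^L .
\end{equation}

Let $U$ have unit rows and attain $\rel(M)$. Put $y_j=(MU)^j$ and $g=2r\rel(M)$, and define a matrix $G$ by its rows:
\[
G^{i,j,\pm}=cy_j\pm r\|y_j\|_2\,U^i .
\]
The pair $(BU,G)$ is admissible, and $FG=gU$. Set $H_0=U$ and $H_l=g^{l-1}G$ for $1\le l\le L$. Then $Z_l=g^{l-1}BU$, so this is a matrix trajectory, and its output is $g^LH_0$. Lemma~\ref{lem:dual}(b) gives the first bound below. The same construction for the sector $[-\mu,\mu]$, with Lemma~\ref{lem:dual}(c), gives the second:
\begin{equation}\label{eq:lowerM}
\gs\ge(2r\rel(M))^L,\qquad \gn\ge(2\mu\rel(M))^L .
\end{equation}
Divide by~\eqref{eq:rhoM} and use $\sup_M\rel(M)/\opt(M)=K_G$.
\end{proof}

\begin{corollary}[Hardness of approximation]\label{cor:hard}
Fix a sector, a depth $L$ and a constant $C\ge1$. Consider computing, from rational weights, a number $\hat\rho$ with $\rho\le\hat\rho\le C\rho$. This is NP-hard if $C<(\pi/2)^L$. Under the Unique Games Conjecture it is NP-hard if $C<K_G^L$.
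\end{corollary}

\begin{proof}
The weights~\eqref{eq:extremal} are computable from $M$ in polynomial time. By~\eqref{eq:rhoM}, the number $\hat\rho^{1/L}/(2r)$ approximates $\opt(M)$ within the factor $C^{1/L}$. Now apply Theorem~\ref{thm:knownhard}.
\end{proof}

\begin{remark}
A proof of the Unique Games Conjecture has been announced~\cite{UGT}; we have not checked it. Granting it, for symmetric sectors no polynomial-time algorithm has a better worst-case ratio than the SDP test, unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\subsection{Practical Design of Certified Deep Neural Dynamics}

\paragraph{Normed weights}
Constraining the spectral norm of each layer excludes some dissipative models. For ReLU, it excludes none whose rate lies below a threshold that depends only on depth.

\begin{corollary}\label{cor:design}
Let $f_\theta$ be a ReLU network with $\rho<(2K_G)^{-L}$. There are an invertible $T_0$ and a ReLU network $\tilde f$ of the same architecture such that $\tilde f(T_0x)=T_0f_\theta(x)$ for all $x$, and every weight of $\tilde f$ has spectral norm below one.
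\end{corollary}

\begin{proof}
Here $\mu=1$ and $\kappa=1/2$, so $\gn<1$ by Theorem~\ref{thm:main}. Choose scalings $T_l$ and numbers $a_l>\|T_{l+1}W_lT_l^{-1}\|_2$ with $a_0\cdots a_L=1$. Replace $T_l$ by $T_l/(a_0\cdots a_{l-1})$, which preserves $T_{L+1}=T_0$. The weights $\tilde W_l=T_{l+1}W_lT_l^{-1}$ now have norm below one. Take $\tilde b_l=T_{l+1}b_l$. The identity follows because ReLU commutes with positive diagonal matrices.
\end{proof}

By Theorem~\ref{thm:sharp} and homogeneity in $W_L$, the threshold is the best possible for rescalings of this kind.

\paragraph{Lipschitz bounds}
Now allow $n_{L+1}\ne n_0$, and let $[\alpha,\beta]$ contain all difference quotients of $\sigma$. The number $\Gamma=\max_{A\in\cA}\|A\|_2$ is the formal global Lipschitz constant of~\cite{WPJ}. LipSDP with one multiplier per neuron~\cite{Fazlyab} is the test~\eqref{eq:lmi} with the Euclidean norm in place of $\|\cdot\|_P$. Denote its value by $\Gamma_{\mathrm{sdp}}$.

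\begin{corollary}\label{cor:lip}
For all weights,
\[
\Gamma\le\Gamma_{\mathrm{sdp}}\le\sqrt{\pi/2}\,(K_G+\kappa)^L\,\Gamma .
\]
For scalar output, the exponent $L$ can be replaced by $L-1$. Even for scalar input and output, the supremum of $\Gamma_{\mathrm{sdp}}/\Gamma$ is at least $K_G^{L-1}$.
\end{corollary}

\begin{proof}
Substituting $h_l=D_lv_l$ gives $\Gamma\le\Gamma_{\mathrm{sdp}}$. The proofs of Lemma~\ref{lem:dual}(a) and (b) apply with $\|\cdot\|_P^2$ replaced by $t\|\cdot\|_2^2$, $t>0$, and the gain condition becomes $\|Y\|_F\ge\gamma\|H_0\|_F$. So it suffices to bound $\|Y\|_F/\|H_0\|_F$ over matrix trajectories.

Use~\eqref{eq:pull} with $V=\|\cdot\|_2$, so that $V_0\le\Gamma\|\cdot\|_2$. With $K=K_G+\kappa$, Lemma~\ref{lem:lift} and~\eqref{eq:step} give
\[
\|Y\|_F\le N_V(Y)\le K^LN_{V_0}(H_0)\le K^L\Gamma\sqrt{\pi/2}\,\|H_0\|_F .
\]
If $W_L=w^\top$ is a row and $z$ dominates $Z_L$, then
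\[
\|Y\|_F\le|c|\,\|Z_L^\top w\|_2+r\sum_j|w_j|\,\|Z_L^j\|_2\le\E\Big(|c|\,|\langle w,z\rangle|+r\sum_j|w_jz_j|\Big)=\E V_L^\sharp(z).
\]
Thus $\|Y\|_F\le N_{V_L^\sharp}(Z_L)\le N_{V_{L-1}}(H_{L-1})$, which saves one factor $K$.

The last claim is trivial for $L=1$. For $L\ge2$, use the notation from the proof of Theorem~\ref{thm:sharp}. Copy the scalar input to $2n$ neurons $(i,\pm)$, and form the vector $(h_{i,+}-h_{i,-})_i$. Follow this with $L-1$ blocks, each consisting of $B$, an activation layer and $F$, and output the first coordinate. The $\ell_\infty$ estimate gives $\Gamma\le2r(2r\opt(M))^{L-1}$. Let $H_0$ be a unit row, $H_1^{i,\pm}=cH_0\pm rU^i$, and $H_l=2rg^{l-2}G$ for $l\ge2$. This matrix trajectory has output $2rg^{L-1}U^1$, so $\Gamma_{\mathrm{sdp}}\ge2r(2r\rel(M))^{L-1}$. Take the supremum of the ratio over $M$.
\end{proof}

For $L=1$ and scalar output, this recovers the $\sqrt{\pi/2}$ guarantee of~\cite{WPJ}.

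\section{Analytical Case Studies}

Two ReLU systems with two states illustrate the differences between the tests.

\paragraph{Effect of coordinates}
Take $L=1$, $W_0=(0\ \ 1)$ and $W_1=(t\ \ 0)^\top$ with $t>0$. Every product of two matrices from $\cA$ vanishes, so $\rho=0$, and Theorem~\ref{thm:main} gives $\gs=\gn=0$. Yet $\|A^\star(x)\|_2=t$ wherever the neuron is active. The unscaled condition of~\cite{Drgona} therefore admits no converse of the form~\eqref{eq:main}.

\paragraph{Effect of network depth}
Take the weights~\eqref{eq:extremal} with
\[
M=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix},
\]
and multiply $W_L$ by $0.9$. Each hidden layer has eight neurons. We have $\opt(M)=1$, and $U=I$ shows that $\rel(M)\ge\sqrt2$. The storage function $\|x\|_\infty$ satisfies~\eqref{eq:diss} with $\gamma=\rho=0.9$, for all biases and at every depth. By~\eqref{eq:lowerM}, however,
\[
\gs\ge0.9\cdot2^{L/2}>1,\qquad \gn\ge0.9\cdot2^{3L/2}>1 .
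\]
At a state where the biases make exactly the $+$ neurons active, $A^\star(x)=0.9\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$ has norm above one. Thus Theorem~\ref{thm:exact} certifies systems that are rejected by the condition of~\cite{Drgona} and by both tractable tests.

\section{Conclusions}

Dissipativity that holds uniformly in the biases is equivalent to product boundedness of the local linear operators. The semidefinite test and the rescaled layer-norm test estimate the optimal rate up to factors that are exponential in depth and independent of all other dimensions. We found the exact worst-case factor of the layer-norm test for every sector, and of the semidefinite test for symmetric sectors.

Two limitations remain. For asymmetric sectors we have not determined the exact factor of the semidefinite test. For ReLU, the bounds on $K_G$ in~\cite{HJM} place it between $1.77^L$ and $2.28^L$. Also, our necessity results concern storage functions that serve all biases. A network with one fixed set of biases can be more stable than $\rho$ indicates, and global asymptotic stability of such a system is undecidable in general~\cite{Blondel}.

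\section*{Appendix}

\subsection*{Mathematical Background}

A bounded family $\mathcal M$ of square matrices is \emph{product bounded} if the set of all its finite products is bounded. Its \emph{joint spectral radius} is
\[
\rho(\mathcal M)=\lim_{k\to\infty}\ \sup_{A_i\in\mathcal M}\|A_k\cdots A_1\|_2^{1/k}.
\]
It follows from the definition that $\mathcal M/\gamma$ is product bounded when $\gamma>\rho(\mathcal M)$. It also follows that $\rho(\mathcal M)\le\gamma$ if all members of $\mathcal M$ have operator norm at most $\gamma$ in some common norm.

\begin{lemma}[Rota and Strang~\cite{Rota}]\label{lem:jsr}
If $\mathcal M/\gamma$ is product bounded, there is a norm $V\le\|\cdot\|_2$ with $V(Ax)\le\gamma V(x)$ for all $A\in\mathcal M$ and all $x$.
\end{lemma}

\begin{proof}
Let $C\ge1$ be the supremum of $\gamma^{-k}\|A_k\cdots A_1\|_2$ over $k\ge0$ and $A_i\in\mathcal M$. Take $V(x)=C^{-1}\sup\gamma^{-k}\|A_k\cdots A_1x\|_2$, with the supremum over the same set.
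\end{proof}

For $M\in\R^{p\times n}$, define
\begin{equation}\label{eq:optrel}
\opt(M)=\max_{\|x\|_\infty\le1}\|Mx\|_1,\qquad \rel(M)=\max_{U}\sum_{j=1}^p\|(MU)^j\|_2 ,
\end{equation}
where $U$ ranges over matrices with $n$ rows of Euclidean norm at most one. It suffices to take $n$ columns. By convexity, the maxima are attained at a sign vector and at a matrix with unit rows.

\begin{theorem}[Grothendieck's inequality, see~\cite{LP,Pisier}]\label{thm:gt}
The supremum $K_G$ of $\rel(M)/\opt(M)$ over all nonzero real matrices is finite.
\end{theorem}

The classical estimates are $1.676<K_G<1.783$; see~\cite{Pisier}. The recent preprint~\cite{HJM} gives $1.773\le K_G\le1.7799$.

\begin{lemma}\label{lem:signs}
If $U\in\R^{k\times d}$ has rows of norm at most one, there is a random vector $s\in\{-1,1\}^k$ with $\|U^\top a\|_2\le K_G\,\E|\langle a,s\rangle|$ for all $a\in\R^k$.
\end{lemma}

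\begin{proof}
Fix $a_1,\dots,a_p$ and put $\phi(s,i)=K_G|\langle a_i,s\rangle|-\|U^\top a_i\|_2$. For a probability vector $\omega$, Theorem~\ref{thm:gt} applied to the matrix with rows $\omega_ia_i^\top$ gives $\max_s\sum_i\omega_i\phi(s,i)\ge0$. By the minimax theorem, some distribution of $s$ has $\E\phi(s,i)\ge0$ for all $i$. For each $a$, the distributions satisfying the required inequality form a closed subset of a compact simplex. We have shown that finitely many of these subsets always intersect, so they all have a common point.
\end{proof}

\begin{theorem}[\cite{BRS,RS}]\label{thm:knownhard}
Approximating $\opt(M)$ within any constant factor below $\pi/2$ is NP-hard. Under the Unique Games Conjecture, the same holds for any constant factor below $K_G$.
\end{theorem}

The second statement is due to Raghavendra and Steurer~\cite{RS}. The first follows from the NP-hardness of approximating $\|R\|_{\infty\to2}$ within any factor below $\sqrt{\pi/2}$, proved by Bri\"et, Regev and Saket~\cite{BRS}, since $\opt(R^\top R)=\|R\|_{\infty\to2}^2$.

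\end{document}
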